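\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{The Firing Rate Curve of a Leaky Integrate-and-fire Neuron Determines
All Time Constants of Its Ornstein--Uhlenbeck Synaptic Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a leaky integrate-and-fire neuron driven by finitely many independent
Ornstein--Uhlenbeck currents. We prove that its stationary firing rate, known
exactly on any interval of mean inputs, determines the number of distinct
synaptic time constants, their values and the associated variances. It also
determines the threshold, the reset, the membrane time constant and the
refractory period. No time constant is assumed small or large. The proof gives
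explicit low-rate asymptotics, and shows that in this limit the best model with
fewer synapses is a Gauss quadrature. For the standard quadratic
integrate-and-fire neuron without refractory period, the whole curve determines
the covariance of any continuous, ergodic, stationary Gaussian input.
\end{abstract}

\maketitle

\section{Introduction}

The stationary states of a mean-field network depend on its neurons through
their transfer function, which gives the firing rate $\Phi(\mu)$ at mean input
$\mu$ in a noisy background \cite{AB}. The background arrives through several
receptor types, each with its own kinetics. One would like to know which
features of these kinetics matter for $\Phi$, and in particular whether several
receptor types can be merged into a single effective one.

The known formulae mostly concern limiting regimes. Fast synapses shift the
boundaries in the white noise formula \cite{HDL,BS,FB,SDH,OBSB}, and slow
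synapses can be treated adiabatically \cite{MP}. For one synapse of arbitrary
speed there is an integral equation that can be solved numerically \cite{VF}.
Andrieux and Monnai \cite{AM} brought a refractory period and several inputs
into the fast-synapse theory. They argued that, to first order, the inputs act
as a single one whatever the ratios of their time constants. In the inverse
direction, Vilela and Lindner \cite{VL} showed that the mean and intensity of a
white noise input are determined by the rate together with the coefficient of
variation. We know of no corresponding result for the firing rate curve under
colored noise.

Here we show that for exponential synapses no merging is exact, because the
firing rate curve determines the whole model. We prove three results.
\begin{enumerate}
\item[(i)] For a leaky neuron with any refractory period and finitely many
independent exponential synapses, $\Phi$ on any interval determines all
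parameters of the neuron and of its input. More generally, the whole curve
determines the neuron and the input covariance among Gaussian inputs whose
covariance is analytic on $[0,\infty)$, decreases to zero, and has a corner at
the origin (Theorem \ref{main}).
\item[(ii)] In the same class, each Taylor coefficient of the voltage covariance
first appears at a definite order of $\Phi$ as $\mu\to-\infty$, with an explicit
nonzero weight (Theorem \ref{tail}). For exponential synapses this identifies
the best replacement by fewer synapses in that limit (Corollary \ref{gauss}).
\item[(iii)] For the quadratic neuron with infinite threshold and reset and no
refractory period, the whole curve determines the covariance of any continuous,
ergodic, stationary Gaussian input (Theorem \ref{qif}).
\end{enumerate}

At low rates, spikes are close to upcrossings of the free membrane potential, a
familiar approximation \cite{Badel,Schwalger}. Rice's formula \cite{Rice} for
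these crossings involves only the variances of the voltage and of its
derivative. The remaining information comes from trajectories that graze the
threshold twice. We isolate them with the Gaussian comparison identity
\cite{Plackett,Piterbarg} and represent each double contact as an edge of a
convex hull. In the limit these edges become the shock intervals of the Burgers
equation with Brownian initial velocity \cite{Sinai}, whose law was found by
Bertoin \cite{Bertoin}. The limiting motion, a randomly accelerated particle
under a constant force, was studied by other means by Burkhardt
\cite{Burkhardt}.

The same questions arise outside neuroscience. Result (ii) concerns the escape
over a sharp threshold under several colored noises. Result (iii) says that the
density of states of a one-dimensional Schr\"odinger operator with such a
Gaussian potential determines the covariance of the potential. Its proof adapts
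the idea of Simon's $A$-amplitude \cite{Simon}.

\section{Neuron model and synaptic currents}

We measure the depolarization $v$ in units of current, as in Ref.~\cite{AM}.
Below threshold,
\begin{equation}
\tau_m\dot v=f(v)+\mu+I(t),\label{model}
\end{equation}
where $I$ is a centered stationary Gaussian process with covariance $C$. Except
in Sec.~\ref{secqif} the neuron is leaky, $f(v)=-v$. When $v$ reaches $\theta$
the neuron fires, and $v$ is held at $\eta<\theta$ for a time $\tau_r\ge0$.
Spikes do not affect $I$. Put $\Delta=\theta-\eta$, start from $v(0)=\eta$, and
let $N(t)$ be the number of spikes up to time $t$. The firing rate is
\[
\Phi(\mu)=\limsup_{t\to\infty}\E N(t)/t .
\]

We call the input \emph{admissible} if the restriction of $C$ to $[0,\infty)$ is
real analytic (including at $0$), is nonincreasing, tends to zero, and satisfies
$C'(0^+)<0$.

The main example is a sum of independent Ornstein--Uhlenbeck (OU) currents, or
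exponential synapses:
\begin{equation}
C(t)=\sum_{j=1}^n s_j^2\,e^{-|t|/\tau_j},\qquad s_j>0,\quad
0<\tau_1<\dots<\tau_n .\label{ou}
\end{equation}
Currents with equal time constants are counted as one. More generally, we call
the input \emph{finite} if $I=I_1+\dots+I_n$ with independent terms, where $I_1$
is an OU current and each other term is white noise passed through finitely many
(at least one) first-order low-pass filters in series. This allows rise times
for all receptor types but one. Finite inputs are admissible, since the
covariance of each term is a convolution of functions $e^{-|t|/\tau}$ and is
therefore a nonincreasing exponential polynomial on $[0,\infty)$. For finite
inputs the $\limsup$ above is a limit (Lemma \ref{analytic}).

We now introduce reduced variables. Define the free potential $V$ and the
reduced threshold $u$ by
\[
\sigma V(t)=\frac1{\tau_m}\int_{-\infty}^t e^{-(t-s)/\tau_m}I(s)\,ds,
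\qquad u=\frac{\theta-\mu}{\sigma},
\]
where $\sigma>0$ is chosen so that $V$ has unit variance. The covariance $R$ of
$V$ tends to zero and obeys
\begin{equation}
C=\sigma^2(R-\tau_m^2R'').\label{CR}
\end{equation}
For an admissible input $R$ is thus analytic on $[0,\infty)$, and
\begin{equation}
R(t)=1-\tfrac12\lambda t^2+\tfrac16D|t|^3+O(t^4),\label{jet}
\end{equation}
with $\lambda>0$ and $D=-C'(0^+)/(\sigma\tau_m)^2>0$. Rice's rate of upcrossings
of the level $u$ is
\[
\nu(u)=\frac{\sqrt\lambda}{2\pi}\,e^{-u^2/2}.
\]
We write $G(T)=\PP(\max_{[0,T]}V>u)$. The letters $c$ and $K$ denote positive
constants that may change from line to line. We use the Borell--TIS and
Sudakov--Fernique inequalities in their standard forms \cite{AT}.

\section{Stationary firing rate at weak drive}

In this section $\mu\to-\infty$, so that $u\to\infty$, with all other parameters
fixed. We first show that the reset and the refractory period are invisible at
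every order in $1/u$.

\begin{lemma}\label{spikes}
Let the input be admissible, and fix $L>0$ such that $R\ge1/2$ on $[0,L]$. Then
\[
\Phi=\frac{G(2L)-G(L)}{L}+O\big(e^{-u^2/2-cu}\big).
\]
\end{lemma}

\begin{proof}
Choose units with $\tau_m=\sigma=1$ and put $x=v-\mu$. This variable has
threshold $u$ and reset $u-\Delta>0$. Outside refractory periods, $x-V$ decays
at unit rate. A spike at time $t$ requires $I(t)\ge u$. With
\begin{equation}
\bar V(t)=\int_{-\infty}^te^{-(t-s)}|I(s)|\,ds\label{Vbar}
\end{equation}
we have $|V|\le\bar V$ and $-\bar V\le x\le u$.

Fix an integer $k>4C(0)$ and put $\varepsilon=e^{-2u^2/3}$. Let
$l=\min(L,1,\tau_r)$ if $\tau_r>0$, and $l=\min(L,1)$ otherwise. For
$t_0>(2k+2)u^2$ set
\[
J=(t_0,t_0+L],\qquad \mathcal W=[t_0-(2k+2)u^2,\,t_0+L].
\]
Each of the following events has probability $O(e^{-u^2/2-cu})$:
\begin{enumerate}
\item[(a)] $|I|$ or $\bar V$ exceeds $u^2$ somewhere in $\mathcal W$;
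\item[(b)] $V\ge u+\Delta/4$ somewhere in $\mathcal W$;
\item[(c)] $V(s)\ge u-1$ and $\max\{V(t),I(t)\}\ge u-1$ for some
$s,t\in\mathcal W$ with $t-s\ge l$;
\item[(d)] $I\ge u$ at $k$ times in $\mathcal W$ that are mutually at least
$u^2$ apart;
\item[(e)] the maximum of $V$ over $[t_0-L,t_0]$ or over $[t_0,t_0+L]$ lies
within $\varepsilon$ of $u$.
\end{enumerate}
For (a) this follows from Gaussian tails, and for (b) from Rice's formula. In
(c), the covariances of $V(s)$ with $V(t)$ and with $I(t)$ are $R(t-s)$ and
$\int_0^\infty e^{-r}C(t-s+r)\,dr$. Both equal $1$ at $t=s$ and are at most
$1-c$ for $t-s\ge l$. For a small fixed $a>0$, the variables $(1-a)V(s)+aV(t)$
and $(1-a)V(s)+aI(t)$ therefore have variances bounded away from $1$. We apply
Borell--TIS on each of $O(u^4)$ unit squares. The same argument handles (d),
because the sum of the $k$ values has variance at most $2kC(0)$ for large $u$.
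For (e), condition on $V(\cdot)-V(t_0)R(\cdot-t_0)$. Each maximum is then an
increasing function of $V(t_0)$ with slope at least $1/2$, so (e) has
probability $O(\varepsilon)$.

Suppose that none of (a)--(e) occurs. Then $|x-V|\le2u^2$ on $\mathcal W$. Hence
for large $u$
\begin{equation}
|x(t^-)-V(t)|\le\varepsilon\quad\text{if }[t-u^2+2L,t)\subset\mathcal W
\text{ contains no spike.}\label{quiet}
\end{equation}
Call a spike at time $s$ \emph{leading} if $[s-u^2,s)$ contains no spike.

A leading spike at a time $s\ge t_0-(2k+1)u^2$ of $\mathcal W$ is the last spike
in $\mathcal W$. Indeed, $V(s)\ge u-\varepsilon$ by \eqref{quiet}. If the next
spike were at $t\in\mathcal W$, the absence of (c) would force $t-s<l$, and
hence $\tau_r=0$. Then
\[
V(t)=u+(V(s)-u+\Delta)e^{-(t-s)}\ge u+\Delta/4,
\]
which is (b).

Next, every spike in $[t_0-u^2,t_0+L]$ is leading. Otherwise, by the previous
paragraph, none of its predecessors back to time $t_0-(2k+1)u^2$ would be
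leading. The gaps between them would be at most $u^2$, and (d) would occur. In
particular $J$ contains at most one spike.

Let
\[
\mathcal A=\Big\{\max_{[t_0-L,t_0]}V\le u<\max_{[t_0,t_0+L]}V\Big\}.
\]
If $J$ contains a spike, then \eqref{quiet} and the absence of (e) imply
$\mathcal A$. Conversely, on $\mathcal A$ we have $V<u-\varepsilon$ on
$[t_0-L,t_0]$ and $V(t)>u+\varepsilon$ for some $t\in J$. A spike at
$s\in[t_0-u^2,t_0]$ would have $V(s)\ge u-\varepsilon$. It would thus precede
$t_0-L$ and produce (c). So there is no such spike. If $J$ had none either,
\eqref{quiet} would give $x(t)>u$, which is impossible.

The number of spikes in $J$ therefore equals the indicator of $\mathcal A$
outside (a)--(e). It is always at most $1+L\sup_J|I|/\Delta$. Splitting
according to whether $\sup_J|I|\le u^2$, we find that its mean is
$\PP(\mathcal A)+O(e^{-u^2/2-cu})$, uniformly in $t_0$. Since
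$\PP(\mathcal A)=G(2L)-G(L)$, summing over consecutive intervals $J$ proves the
lemma.
\end{proof}

Near a high maximum, $V$ looks like an integrated Brownian motion minus a
parabola. We need the following theorem of Bertoin \cite{Bertoin}. Let $B$ be a
standard Brownian motion, and for $x\ge0$ let $a(x)$ be the largest minimizer of
$y\mapsto\int_0^y(B(z)+z-x)\,dz$ over $y\ge0$. Then $a(\cdot)-a(0)$ has the law
of the first passage process of $B(z)+z$. This is a subordinator without drift,
with jump measure
\[
\Pi(d\ell)=(2\pi)^{-1/2}\ell^{-3/2}e^{-\ell/2}\,d\ell .
\]

\begin{lemma}\label{face}
Let $Y(t)=\sqrt{2D}\int_0^tB(z)\,dz-\lambda t^2/2$ for $t\in\mathbb R$, where
$B$ is two-sided and $D,\lambda>0$. Almost surely, exactly one line lies above
the graph of $Y$ and touches it both in $(-\infty,0]$ and in $[0,\infty)$. It
touches at exactly two points $s<0<t$, and for every integer $m\ge1$
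\[
\E(t-s)^m=(2m-1)!!\,(2D/\lambda^2)^m .
\]
\end{lemma}

\begin{proof}
Rescaling time by $2D/\lambda^2$ reduces the claim to $2D=\lambda=1$. Let
$\ell(z)$ be the length of the linear piece of the least concave majorant of $Y$
that contains $z$ in its interior, and $0$ if there is none. A time shift
changes $Y$, in law, only by a random affine function. So $\ell(\cdot)$ is
stationary.

Far enough to the right, the linear pieces are the jumps of $a$, with $-B$ in
place of $B$. Since $\int\ell\,\Pi(d\ell)=1$, the law of large numbers gives
\[
\frac1Z\int_0^Z\psi(\ell(z))\,dz\longrightarrow\int\psi(\ell)\,\ell\,\Pi(d\ell)
\]
for bounded measurable $\psi$. Taking expectations shows that $\ell(0)$ has the
law $\ell\,\Pi(d\ell)$, which is that of a squared standard Gaussian. In
particular $0$ is interior to a linear piece, and the line is unique.

It remains to exclude three contact points. They would lie in disjoint closed
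rational intervals $J_1<J_2<J_3$. Let $F$ be the maximum over $J_2$ of $Y$ minus
the common upper tangent of $Y|_{J_1}$ and $Y|_{J_3}$. Three contacts require
$F=0$. Take a smooth compactly supported function equal to $1$ on $J_2$ and to
$0$ on $J_1\cup J_3$, and subtract its tangent at the origin. The result $k$ is
a Cameron--Martin direction for $Y$, and $F(Y+rk)=F(Y)+r$. Hence $F$ has a
density, and $\PP(F=0)=0$.
\end{proof}

We can now compute how the exceedance probability responds to a Taylor
coefficient of the covariance.

\begin{lemma}\label{compare}
Let $R_0,R_1$ be stationary covariances that are analytic on $[0,\infty)$ and
satisfy \eqref{jet} with the same $\lambda>0$, and with $D_0\ge0$ and $D_1>0$.
Assume that $R_1$ tends to zero. Suppose that
\[
\delta(t):=R_0(t)-R_1(t)\sim d\,t^{m+2}\quad(t\downarrow0),
\qquad d\ne0,\quad m\ge1 .
\]
Put $D_h=(1-h)D_0+hD_1$. Then for every sufficiently small $T>0$, as
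$u\to\infty$,
\[
G_1(T)-G_0(T)\sim T\,\nu(u)\,\frac{d\,(2m-1)!!}{\lambda}
\int_0^1\Big(\frac{2D_h}{\lambda^2u^2}\Big)^m dh .
\]
\end{lemma}

\begin{proof}
\emph{Interpolation.} For each $u$ choose a uniform grid on $[0,T]$ that
contains both endpoints and has mesh at most $u^{-3}$. Take it so fine that
restricting the maxima to the grid changes $G_0(T)$ and $G_1(T)$ by less than
$e^{-u^2}$.

In this proof $V$ has covariance $R=(1-h)R_0+hR_1$ with $0<h<1$. Its
finite-dimensional laws are nondegenerate, because the spectral measure of $R_1$
has no atoms. For grid points $s<t$, let $p_{s,t}$ be the density of
$(V(s),V(t))$, and put
\[
\kappa(s,t)=p_{s,t}(u,u)\,
\PP\big(V\le u\text{ on the grid}\mid V(s)=V(t)=u\big).
\]
Plackett's identity \cite{Plackett,Piterbarg} states that $\kappa(s,t)$ is the
derivative of $\PP(V\le u\text{ on the grid})$ with respect to the covariance of
$V(s)$ and $V(t)$. Therefore
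\begin{equation}
G_1(T)-G_0(T)=\int_0^1\!dh\int_0^T\!dx\sum_{s\le x<t}
\frac{\delta(t-s)}{t-s}\,\kappa(s,t)+O(e^{-u^2}).\label{plackett}
\end{equation}
Fix $h$ and $x\in(0,T)$, and move the time origin to $x$. The grid now lies in
$[-T,T]$.

\emph{Double contacts as edges.} Decompose
\[
V(t)=XR(t)-\xi R'(t)/\sqrt\lambda+W(t),\qquad
X=V(0),\quad \xi=V'(0)/\sqrt\lambda .
\]
Here $X$ and $\xi$ are independent standard Gaussians, $W$ is independent of
them, and $W(0)=W'(0)=0$. Define
\[
q=-\frac{R'}{\sqrt\lambda\,R},\qquad P=\frac1R-1,\qquad y=\frac WR-uP .
\]
We have $q'(0)=\sqrt\lambda$. Also
$dP/dq=-\sqrt\lambda R'/(R'^2-RR'')$, whose time derivative at $0^\pm$ is
$\sqrt\lambda$. So there is a neighborhood of the origin, independent of $h$, on
which $R\ge1/2$, $q'\ge c$, $P\ge ct^2$, and $P$ is a uniformly convex function
of $q$. We take $[-2T,2T]$ inside it.

The inequality $V(t)\le u$ is equivalent to $y(t)\le(u-X)-\xi q(t)$. Given $W$,
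let $y=A+bq$ be the line through $(q(s),y(s))$ and $(q(t),y(t))$. The conditions
$V(s)=V(t)=u$ mean that $X=u-A$ and $\xi=-b$. The condition $V\le u$ on the grid
then says that this line is an edge of the upper convex hull of the grid points
$(q,y)$. The map $(X,\xi)\mapsto(V(s),V(t))$ has Jacobian
$R(s)R(t)[q(t)-q(s)]$.

Collinearity of three of the points $(q,y)$ is a nontrivial affine condition on
three values of $V$, so it has probability zero. Exactly one edge therefore has
$s\le0<t$. From now on $s,t,A,b$ refer to this edge, and $\ell=t-s$. The sum in
\eqref{plackett} equals $(2\pi)^{-1}e^{-u^2/2}\,\E Q$, where
\begin{equation}
Q=\frac{\delta(\ell)}{\ell}\,
\frac{\exp(uA-A^2/2-b^2/2)}{R(s)R(t)\,[q(t)-q(s)]}.\label{Q}
\end{equation}

\emph{Uniform integrability.} The increments of $W'$ are projections of those of
$V'$, so $\E(W'(r)-W'(r'))^2\le K|r-r'|$. The Sudakov--Fernique and Borell--TIS
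inequalities give, for $W^*(\tau)=\sup_{|r|\le\tau}|W(r)|$ and $\tau\le2T$,
\begin{equation}
\PP\big(W^*(\tau)>z\tau^{3/2}\big)\le Ke^{-cz^2}.\label{Wtail}
\end{equation}
The constants do not depend on $h,x,u$ or $T$.

If $\ell\ge u^{-2}$, the middle third of $[s,t]$ contains a grid point, and this
point lies below the edge. By the uniform convexity of $P$, this forces
$W^*(\ell)\ge cu\ell^2$. Summing \eqref{Wtail} over dyadic ranges of $\ell$
yields
\begin{equation}
\PP(u^2\ell>z)\le Ke^{-cz},\qquad z\ge1.\label{ltail}
\end{equation}

Next, $A$ is a convex combination of $y(s)$ and $y(t)$, and
$y(r)\le2|W(r)|-cur^2$. Split $[-T,T]$ into $|r|\le1/u$ and the shells
$r_j/2\le|r|\le r_j$, where $r_j=2^j/u\le2T$. Then \eqref{Wtail} gives
\[
\E e^{4uA}\le K+K\sum_j\exp\big(Ku^2r_j^3-cu^2r_j^2\big).
\]
For small $T$ the $j$th term is at most $\exp(-c4^j/2)$, so the sum is bounded.
By \eqref{Q}, $u^{2m}|Q|\le K(u^2\ell)^me^{uA}$. Hence $u^{2m}Q$ is bounded in
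$L^2$, uniformly in $h$, $x$ and large $u$.

\emph{The limit.} By \eqref{jet}, the increments of $z\mapsto uW'(z/u^2)$ have
variances that converge to $2D_h|z-z'|$ and are at most $K|z-z'|$. This process
thus converges in law to $\sqrt{2D_h}\,B$, locally uniformly. Consequently
$u^3y(z/u^2)$ converges in law to the process $Y$ of Lemma \ref{face} with
$D=D_h$. At the same time $u^2q(z/u^2)\to\sqrt\lambda\,z$, and the rescaled grid
becomes dense in $\mathbb R$.

The endpoints $(u^2s,u^2t)$ are tight by \eqref{ltail}. The rescaled line passes
through the points above these endpoints and lies above grid points at unit
distance on either side. So $u^3A$ and $ub$ are tight as well. In any joint
subsequential limit, the line lies above $Y$ and touches it at the two limiting
endpoints, one in $(-\infty,0]$ and one in $[0,\infty)$. These must be the two
points of Lemma \ref{face}. The exponential in \eqref{Q} tends to $1$ in
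probability, and we obtain
\[
u^{2m}\,\E Q\longrightarrow
\frac{d}{\sqrt\lambda}\,(2m-1)!!\,\Big(\frac{2D_h}{\lambda^2}\Big)^m .
\]
Bounded convergence in \eqref{plackett} completes the proof.
\end{proof}

Together, Lemmas \ref{spikes} and \ref{compare} describe the low-rate end of the
curve.

\begin{theorem}\label{tail}
For a leaky neuron with admissible input, as $\mu\to-\infty$,
\begin{equation}
\Phi=\frac{\sqrt\lambda}{2\pi}\,e^{-u^2/2}
\Big[1-\frac{D^2}{6\lambda^3u^2}+o(u^{-2})\Big].\label{first}
\end{equation}
Let a second leaky neuron with admissible input, marked by tildes, have the same
$\theta$, $\sigma$ and $\lambda$. Its membrane time constant, reset and
refractory period are arbitrary. If $R(t)-\tilde R(t)\sim d\,t^{m+2}$ as
$t\downarrow0$, with $d\ne0$ and $m\ge1$, then
\begin{equation}
\frac{\tilde\Phi}{\Phi}-1\sim\frac{d\,(2m-1)!!}{\lambda}
\Big(\frac{2}{\lambda^2u^2}\Big)^m
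\int_0^1\big[(1-h)D+h\tilde D\big]^m dh .\label{all}
\end{equation}
For $m\ge2$ the integral equals $D^m$.
\end{theorem}

\begin{proof}
Take $R_1=R$ and $R_0(t)=\cos(\sqrt\lambda\,t)$. The process with covariance
$R_0$ is a sinusoid. On an interval of length $T<\pi/\sqrt\lambda$ it has at
most one upcrossing of $u>0$, and none if it starts above $u$. Hence
$G_0(2L)-G_0(L)=L\nu(u)$ for small $L$. Apply Lemma \ref{compare} at $T=L$ and
$T=2L$, with $m=1$, $d=-D/6$ and $D_h=hD$. Lemma \ref{spikes} then gives
\eqref{first}. The same argument with $R_0=R$ and $R_1=\tilde R$ gives
\eqref{all}.
\end{proof}

\section{Strong drive and analyticity}

Theorem \ref{tail} involves the neuron and its input only through the threshold
and the free potential. It cannot tell, for instance, a membrane time constant
from a synaptic one. The other end of the curve supplies the missing
information.

\begin{lemma}\label{strong}
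For a leaky neuron with admissible input, as $\mu\to+\infty$,
\[
\frac1\Phi=\tau_r+\frac{\tau_m\Delta}{\mu-(\theta+\eta)/2+o(1)} .
\]
\end{lemma}

\begin{proof}
Take $\tau_m=1$, $w=v-(\theta+\eta)/2$ and $b=\mu-(\theta+\eta)/2$. For
$\mu\ge\eta$ we have $|w|\le\Delta/2+\bar V$, with $\bar V$ as in \eqref{Vbar}.
Let $a(t)$ be $0$ during refractory periods and $1$ at all other times, which we
call active. Write $\mean F$ for the limit of $t^{-1}\E\int_0^tF$ along a
sequence of times that realizes $\Phi$ and along which the averages below
converge.

During active times $\dot w=b+I-w$. A spike lowers $w$ by $\Delta$ and leaves
$w^2$ unchanged. Therefore
\[
\mean a=1-\tau_r\Phi,\qquad
\Delta\Phi=b\mean a+\mean{aI}-\mean{aw},\qquad
b\mean{aw}=\mean{aw(w-I)} .
\]
The quantity $|w(w-I)|$ is dominated by an integrable stationary process that
does not depend on $b$. Truncating it at $\sqrt b$ gives
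$|\mean{aw}|\le b^{-1/2}\mean a+o(1/b)$.

We claim that $\mean{aI}=o(1/b)$. If $\tau_r=0$, then $a=1$ and $\mean{aI}=0$.
Otherwise divide time into blocks of length $k\tau_r$, with $k>3$ fixed, and
measure time from the start of a block. Let $Z=1+\Delta+\sup(|I|+\bar V)$, where
the supremum is over the block.

On the event $Z\le\sqrt b$, the speed during active times is
$b[1+O(b^{-1/2})]$. For large $b$ the first spike of the block then occurs at a
time $t_1\le2\tau_r$. The $j$th active interval after it has length
$(\Delta/b)[1+O(b^{-1/2})]$ and lies within $O(k/b)$ of $t_1+j\tau_r$, for
$1\le j\le k-3$. At most four other active intervals meet the block, each for a
time $O(Z/b)$. The event $Z>\sqrt b$ contributes nothing in the limit, since $Z$
has Gaussian tails. By the continuity of $I$,
\[
\limsup_{b\to\infty}b\,|\mean{aI}|\le\frac1{k\tau_r}\,
\E\Big[\Delta\sup_{0\le t\le2\tau_r}\Big|\sum_{j=1}^{k-3}I(t+j\tau_r)\Big|
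+KZ^2\Big].
\]
Here $\E Z^2=O(\log k)$. The process $I$ is mixing because $C\to0$. The mean
ergodic theorem in the space of continuous functions on $[0,2\tau_r]$ then shows
that the expected supremum is $o(k)$. Letting $k\to\infty$ proves the claim.

We conclude that $\Delta\Phi=[b+o(1)]\mean a+o(1/b)$. Together with
$\mean a=1-\tau_r\Phi$, this implies $\mean a\ge c/b$. Hence
$1/\Phi-\tau_r=\mean a/\Phi=\Delta/[b+o(1)]$.
\end{proof}

For finite inputs, any piece of the curve determines both of its ends.

\begin{lemma}\label{analytic}
For a leaky neuron with finite input, $\E N(t)/t$ converges, and $\Phi$ is real
analytic on $\mathbb R$.
\end{lemma}

\begin{proof}
Fix $\mu$ and take $\tau_m=1$. The Markov state $\mathsf x$ consists of $v$, the
remaining refractory time, and the vector $z$ of all filter outputs. Let
$U=1+(\eta-v)^++|z|$. The filters are stable, and $(\eta-v)^+$ is bounded by a
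solution of $\dot y=-y+|\eta-\mu-I|$. Hence there is $K_0$ such that
\begin{equation}
\big(\E_{\mathsf x}U(\mathsf x_t)^2\big)^{1/2}
\le K_0e^{-ct}U(\mathsf x)+K_0.\label{lyap}
\end{equation}
Choose $t_0>2+\tau_r$ with $K_0e^{-ct_0}\le1/2$, and let $\mathcal P$ be the
transition operator over the time $t_0$.

We show that the measures $\mathcal P(\mathsf x,\cdot)$ with
$U(\mathsf x)\le5K_0$ dominate a common nonzero measure. There is an event of
positive probability, depending only on the driving noises, on which $z$ stays
bounded on $[0,t_0-1]$ and $\mu+I\le\eta$ on $[1,t_0-1]$ for all these starting
points. On this event the neuron is not refractory at time $t_0-1$, and $(v,z)$
then lies in a fixed compact subset of $\{v<\theta\}$.

For the last unit of time consider the linear dynamics without threshold. Any
two points of $\{v<\theta\}$ can be joined by a controlled path along which
$v<\theta$. To see this, choose a smooth $v(\cdot)<\theta$ with the end values
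and end slopes required by \eqref{model}, steer the filters of $I_2,\dots,I_n$
to their targets, and let $I_1$ supply the rest of the current. So the Gaussian
transition density is continuous and positive. By the support theorem for
Gaussian measures, each bridge between such points stays below $\theta$ with
positive probability. This probability is lower semicontinuous in the endpoints,
and hence bounded below on compact sets. This proves the domination.

Harris' theorem \cite{HM} now shows that $\mathcal P^j$ converges geometrically
to a rank-one projection, as an operator for the norm $\sup|F|/U$.

Raising $\mu$ by $\alpha$ is equivalent to letting $I_1$ relax to $\alpha$
instead of $0$. By Girsanov's theorem the transition operator becomes
\[
\mathcal P_\alpha F(\mathsf x)=\E_{\mathsf x}
\big[e^{g\alpha B_1(t_0)-g^2\alpha^2t_0/2}F(\mathsf x_{t_0})\big],
\]
where $B_1$ drives $I_1$ and $g$ is a constant. By \eqref{lyap} and the
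Cauchy--Schwarz inequality, this is an entire family of bounded operators. The
mean number $n_\alpha(\mathsf x)$ of spikes in the time $t_0$ is likewise an
entire function of $\alpha$ with values in the same space, because
$N(t_0)\le1+\Delta^{-1}\int_0^{t_0}|\mu+I-\eta|\,dt$.

We have $\mathcal P_\alpha1=1$. Analytic perturbation theory for a simple
isolated eigenvalue \cite{Kato} shows that for small $|\alpha|$,
$\mathcal P_\alpha^jF$ converges to a constant $\pi_\alpha(F)$, where the
functional $\pi_\alpha$ is analytic in $\alpha$. So the rate exists, and
$\Phi(\mu+\alpha)=\pi_\alpha(n_\alpha)/t_0$ is analytic near $\alpha=0$.
\end{proof}

\section{Identification of multiple synaptic inputs}

We now combine the two ends of the curve.

\begin{theorem}\label{main}
Consider two leaky neurons with admissible inputs.
\begin{enumerate}
\item[(a)] If $\Phi(\mu)=\tilde\Phi(\mu)$ for all sufficiently large $|\mu|$,
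then the neurons have the same $\theta,\eta,\tau_m,\tau_r$, and $C=\tilde C$.
\item[(b)] If both inputs are finite, the same conclusion holds as soon as
$\Phi=\tilde\Phi$ on a set with an accumulation point in $\mathbb R$.
\end{enumerate}
In particular, among inputs of the form \eqref{ou}, the firing rate on any
interval determines $n$ and every $\tau_j$ and $s_j$.
\end{theorem}

\begin{proof}
By \eqref{first}, as $\mu\to-\infty$,
\[
\log\Phi=-\frac{(\theta-\mu)^2}{2\sigma^2}+\log\frac{\sqrt\lambda}{2\pi}+o(1).
\]
So the two models have the same $\sigma$, $\theta$ and $\lambda$. Suppose that
$R\ne\tilde R$. Both are analytic on $[0,\infty)$ and they agree to second
order, so $R-\tilde R\sim d\,t^{m+2}$ for some $d\ne0$ and $m\ge1$. Then
\eqref{all} contradicts the equality of the rates. Hence $R=\tilde R$.

By Lemma \ref{strong} the models also share $\tau_r$, $\tau_m(\theta-\eta)$ and
$\theta+\eta$. Since $\theta$ is known, they share $\eta$ and $\tau_m$. Now
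\eqref{CR} gives $C=\tilde C$, which proves (a). Part (b) follows from Lemma
\ref{analytic}. The last statement follows from the linear independence of
exponentials.
\end{proof}

The rate for a finite input also cannot agree on an interval with a white noise
formula whose threshold and reset are shifted by constants. That formula is
analytic in $\mu$, and its Gaussian tail has a prefactor proportional to
$|\mu|$, unlike \eqref{first}.

Since synapses cannot be merged exactly, we ask for the best approximation. For
the input \eqref{ou} put
\[
\gamma_j=\frac{\tau_m}{\tau_j},\qquad
p_j=\frac{s_j^2}{\sigma^2(1+\gamma_j)},\qquad
M_i=\sum_{j=1}^np_j\gamma_j^i .
\]
The weight $p_j$ is the fraction of the free voltage variance due to synapse
$j$, so $M_0=1$. In the time unit $\tau_m$ we have
$C/\sigma^2=\sum_jp_j(1+\gamma_j)e^{-\gamma_j|t|}$. By \eqref{CR}, $\lambda=M_1$
and $D=M_1+M_2$ in this unit. Thus \eqref{first} reads
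\[
\Phi=\frac{\sqrt{M_1}}{2\pi\tau_m}\,e^{-u^2/2}
\Big[1-\frac{(M_1+M_2)^2}{6M_1^3u^2}+o(u^{-2})\Big].
\]

\begin{corollary}\label{gauss}
Let a leaky neuron receive the input \eqref{ou}, and let $1\le k<n$. Among all
sums of at most $k$ independent OU currents applied to the same neuron, exactly
one satisfies $\tilde\Phi/\Phi-1=o(u^{-(4k-4)})$ as $\mu\to-\infty$. It has
$\tilde\sigma=\sigma$, and its $\tilde\gamma_j,\tilde p_j$ are the nodes and
weights of the $k$-point Gauss quadrature for the measure with masses $p_j$ at
$\gamma_j$. For this input, $\tilde\Phi/\Phi-1\sim Ku^{-(4k-2)}$ with $K>0$.
\end{corollary}

\begin{proof}
By \eqref{first}, $\tilde\Phi/\Phi\to1$ requires $\tilde\sigma=\sigma$ and
$\tilde M_1=M_1$. Assume this, take $\tau_m=1$, and let $M_{m+1}$ be the first
moment that differs. Then
\[
\frac{C-\tilde C}{\sigma^2}\sim\frac{(-t)^m}{m!}(M_{m+1}-\tilde M_{m+1}).
\]
By \eqref{CR}, formula \eqref{all} applies with
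$d=(-1)^{m+1}(M_{m+1}-\tilde M_{m+1})/(m+2)!$. So the relative error has exact
order $u^{-2m}$.

The Gauss quadrature is the only measure with at most $k$ atoms that matches
$M_0,\dots,M_{2k-1}$. Its weights are positive, its nodes lie between the
extreme $\gamma_j$, and it has $\tilde M_{2k}<M_{2k}$ \cite{Szego}. It therefore
gives $m=2k-1$ and $d>0$, while every other choice gives $m\le2k-2$.
\end{proof}

For $k=1$ the effective time constant is given by
$1/\tilde\tau=\sum_jp_j/\tau_j$. Harmonic means of this kind are already in use
for fast synapses \cite{FB}. The corollary shows in which sense the rule is
optimal, and that it overestimates sufficiently low rates.

\section{Quadratic neurons}\label{secqif}

Finally we take $f(v)=v^2$, $\tau_m=1$, $\theta=+\infty$, $\eta=-\infty$ and
$\tau_r=0$, the model of Ref.~\cite{BL}. Here the covariance need not be
analytic or monotone.

The substitution $v=-\psi'/\psi$ turns \eqref{model} into
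$-\psi''-I\psi=\mu\psi$, and the spikes are the zeros of $\psi$. By Sturm's
oscillation theorem, $\Phi$ is the integrated density of states of
$-d^2/dt^2-I$. For a continuous ergodic Gaussian potential, its Laplace
transform is given by the Feynman--Kac formula \cite{PF}:
\begin{equation}
\int e^{-\beta\mu}\,d\Phi(\mu)
=p_\beta(0)\,\E\exp\int_0^\beta I(\omega_s)\,ds,\qquad\beta>0.\label{FK}
\end{equation}
Here $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and $\omega$ is the corresponding
Brownian bridge from $0$ to $0$, independent of $I$.

\begin{theorem}\label{qif}
For this quadratic neuron, two centered, ergodic, stationary Gaussian inputs
with continuous paths that give the same $\Phi$ on $\mathbb R$ have the same
covariance.
\end{theorem}

\begin{proof}
For $x_1=0$ and $x_2,\dots,x_k\in\mathbb R$, put $x_{k+1}=x_1$ and
\[
\mathcal M_k=\E\prod_{i=1}^kI(x_i),\qquad
\Lambda=\frac12\sum_{i=1}^k|x_{i+1}-x_i| .
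\]
For $a\ge0$ define
\[
A(a)=\sum_{k=2,4,\dots}\frac1{k!}
\int(a-\Lambda)_+^{k-1}\,\mathcal M_k\,dx_2\cdots dx_k .
\]
By Wick's formula $|\mathcal M_{2j}|\le(2j-1)!!\,C(0)^j$. The set
$\{\Lambda\le a\}$ has volume at most $(4a)^{k-1}/(k-1)!$. So the term $k=2j$ is
bounded by
\[
\frac{C(0)^j}{2^jj!}\,\frac{(4a^2)^{2j-1}}{(2j-1)!}.
\]
The sum of these bounds is $O(e^{\varepsilon a^2})$ for every $\varepsilon>0$,
which justifies the interchanges below.

Expand the exponential in \eqref{FK}. Odd terms vanish. The $k$th term is an
integral over times $0<s_1<\dots<s_k<\beta$ and over the positions of the bridge
at these times. Since $\mathcal M_k$ is translation invariant, we can integrate
over a common shift of the positions. This merges the first and last heat
kernels and leaves $\prod_{i=1}^kp_{t_i}(x_{i+1}-x_i)$, where
$t_i=s_{i+1}-s_i$ for $i<k$ and $t_k=\beta-s_k+s_1$. Integration over $s_1$
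gives a factor $t_k$, which cyclic symmetry allows us to replace by $\beta/k$.

What remains is a convolution in time. Its Laplace transform at $\kappa^2$ is
\[
\frac{e^{-2\kappa\Lambda}}{(2\kappa)^k}
=\int_0^\infty\frac{(a-\Lambda)_+^{k-1}}{(k-1)!}\,e^{-2\kappa a}\,da ,
\]
and $e^{-2\kappa a}$ is the transform of
$a\pi^{-1/2}\beta^{-3/2}e^{-a^2/\beta}$. Summing over $k$, we find
\[
\sqrt{4\pi\beta}\int e^{-\beta\mu}\,d\Phi(\mu)
=1+2\int_0^\infty aA(a)\,e^{-a^2/\beta}\,da .
\]
By the uniqueness of Laplace transforms, $\Phi$ determines $A$.

The term $k=2$ of $A$ is $\int_0^a(a-x)C(x)\,dx$. Differentiating twice term by
term gives the locally uniformly convergent series
\begin{equation}
A''(a)=C(a)+\sum_{j\ge2}\frac{(2j-1)(2j-2)}{(2j)!}
\int(a-\Lambda)_+^{2j-3}\,\mathcal M_{2j}\,dx_2\cdots dx_{2j}.\label{volterra}
\end{equation}
On $\{\Lambda\le a\}$ all distances $|x_i-x_{i'}|$ are at most $a$. So
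\eqref{volterra} is a Volterra equation for $C$.

Let $C$ and $\tilde C$ be two solutions, both bounded by $K$, and put
$\delta=C-\tilde C$. By Wick's formula,
$|\mathcal M_{2j}-\tilde{\mathcal M}_{2j}|$ is at most a sum of $j(2j-1)!!$
terms of the form $K^{j-1}|\delta(x_i-x_{i'})|$. Each has integral over
$\{\Lambda\le a\}$ at most $2K^{j-1}(2a)^{2j-2}\int_0^a|\delta|$. Subtracting
the two equations \eqref{volterra} gives
\[
|\delta(a)|\le\Big[\sum_{j\ge2}
\frac{8j^3K^{j-1}a^{2j-3}(2a)^{2j-2}}{2^jj!}\Big]\int_0^a|\delta(x)|\,dx .
\]
The bracket is locally bounded in $a$, so Gronwall's inequality gives
$\delta=0$.
\end{proof}

\section{Conclusions}

For a leaky neuron with independent exponential synapses, the stationary
transfer function retains every parameter of the model. Its low-rate end
determines the threshold and the law of the free potential. Its high-rate end
determines the refractory period, the reset and the membrane time constant. Two
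receptor types with different decay times, such as AMPA and ${\rm GABA}_A$, are
therefore never exactly equivalent to one, even after the neuron is refitted. On
a fixed neuron, the best reduction at low rates is a Gauss quadrature, and each
additional effective synapse gains four powers of $1/u$.

These are statements about exact curves. We have not proved stability under
measurement error, and \eqref{all} shows that fine details of the kinetics have
a small effect at low rates. The asymptotic formulae hold at fixed time
constants and are not uniform as these tend to zero, so they complement the
fast-synapse expansion of Ref.~\cite{AM}. For the leaky neuron, uniqueness
remains open when every synapse has a positive rise time, or when the covariance
is not analytic or not monotone. Theorem \ref{qif} shows that the quadratic
neuron needs none of these restrictions.

\end{document}
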